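# THE VALUE OF A COIN IN COMPRESSING PREFERENCES: EXACT RATES AND EQUAL-REVENUE CODES FOR REUSABLE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reusable representation compresses a valuation over $m$ outcomes before the priced menu is known. The optimal deterministic representation is a covering in the oscillation norm. We ask how much shorter the message becomes when a coin may be flipped, and who should flip it. For every regret level $\varepsilon$, we show that the optimal randomized rate is the least capacity of a channel that never overstates a value and whose understatement, viewed as a buyer's value, has monopoly revenue at most $\varepsilon$. A private coin at the encoder and a fixed codebook of surrogate valuations attain this rate. Shared randomness and arbitrary response rules cannot improve it. At high resolution the saving is $\log_2(4e)\approx3.44$ bits per outcome. A coin at the decoder alone saves only $\sqrt{\pi m}+O(\ln m)$ nats in total. For welfare maximization with many agents, the constant $4e$ becomes $e^2$.

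## 1 INTRODUCTION

A stored summary of an agent's preferences may later be consulted under prices and feasibility constraints that were unknown when it was written. Anonymous (2026) formalizes this problem for quasilinear valuations and solves its deterministic version. An optimal decoder best responds to a surrogate valuation, and the number of labels needed for regret $\varepsilon$ is a covering number. That work also shows that a lottery halves the regret of one two-outcome cell. Its rate–distortion result bounds the expectation of the worst-menu loss, and it notes that the worst-menu expected loss is a different quantity.

We study the second quantity, which is the usual guarantee for a randomized protocol. The valuation and the menu are arbitrary, but are fixed independently of the coin. A compression error then matters only if it changes the choice from that menu, and its sign becomes important. When many outcomes are offered, even rare overstatements promote some bad outcome. Understatements cause a loss only when the best outcome is understated.

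Several neighboring literatures bear on this question. Nisan & Segal (2006) and Blumrosen et al. (2007) study welfare under bounded communication, and Rubinstein & Zhao (2021) show that randomization can greatly shorten the execution of a known auction. One-way communication arguments (Kremer et al., 1999) give lower bounds for related problems up to constant factors. Ben-Basat et al. (2021) optimize randomized one-bit quantizers for squared error. Randomized minimax regret for a given uncertainty set is studied by Stoye (2007) and Mastin et al. (2015). To our knowledge, none of this work determines the randomized rate of a reusable representation.

Many of our tools are standard. One-sided error is the principle of the Bloom filter (Bloom, 1970), and equal-revenue distributions are familiar in pricing (e.g., Hart & Nisan, 2017). Our codes use channel simulation (Bennett et al., 2002; Harsha et al., 2010), the likelihood encoder (Song et al., 2016), and a union bound in the style of Newman (1991). Our converse uses backwards analysis (Seidel, 1993). The new step is to identify all-menu regret with monopoly revenue in both directions. A posted-price argument bounds the regret of one-sided noise, and conversely one-sided noise with the same revenue bound can be extracted from any protocol.

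**Contributions.** First, we give a single-letter formula for the optimal rate at every $\varepsilon$ (Theorem 3.1). Second, we evaluate the rate at high resolution (Theorem 3.4). Third, we determine the value of randomizing only the decoder (Theorem 4.1). For $\varepsilon\le1/m$ and $m\to\infty$, these results compare as follows.

| Who may use the coin | Optimal message length in nats |
|---|---|
| Nobody | $(m-1)\ln(1/\varepsilon)+O(\ln m)$ |
| Decoder | $(m-1)\ln(1/\varepsilon)-\sqrt{\pi m}+O(\ln m)$ |
| Encoder | $(m-1)\ln(1/\varepsilon)-m\ln(4e)+o(m)$ |
| Both, with a shared seed | $(m-1)\ln(1/\varepsilon)-m\ln(4e)+o(m)$ |

Fourth, we show that private-coin codes preserve approximate dominant strategies, and we find the optimal welfare constant in the limit of many agents (Section 5).

## 2 RANDOMIZED REPRESENTATIONS AND THE INDUCED CERTIFICATE

This section fixes the model, records the deterministic baseline, and introduces the certificate that replaces distance to a surrogate. Logarithms are natural, and all maps are measurable.

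Let $\mathcal X=\{0,\dots,m-1\}$ and $d=m-1$. A valuation is a vector $v\in[0,1]^m$. Modulo additive constants, these vectors form the unit ball $B$ of the norm $\operatorname{osc}(v)=\max_xv_x-\min_xv_x$ on $\mathcal Q=\mathbb R^m/\operatorname{span}\{\mathbf 1\}$. A menu is $M=(S,p)$ with $\emptyset\ne S\subseteq\mathcal X$ and $p\in\mathbb R^S$. Define

$$\mathrm{Reg}_v(x;M)=\max_{y\in S}(v_y-p_y)-(v_x-p_x),\qquad \ell(v,w;M)=\max_{x\in \mathrm{BR}_w(M)}\mathrm{Reg}_v(x;M),$$

where $\mathrm{BR}_w(M)=\arg\max_{x\in S}(w_x-p_x)$. Always $\ell(v,w;M)\le\operatorname{osc}(v-w)$.

**Definition 2.1 (Randomized representation).** A representation with $K$ labels consists of a random seed $\omega$, an encoder $E(v,\omega)\in\{1,\dots,K\}$, and a response rule $a(z,M,\omega)\in S$. Its regret is

$$\sup_{v\in[0,1]^m}\ \sup_M\ \mathbb E_\omega\,\mathrm{Reg}_v\big(a(E(v,\omega),M,\omega);M\big).$$

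The least $K$ that permits regret at most $\varepsilon$ is denoted by:

- $K^{\rm all}_\varepsilon$ when there is no further restriction;
- $K^{\rm det}_\varepsilon$ when neither party uses the seed;
- $K^{\rm lot}_\varepsilon$ when only the response rule uses it;
- $K^{\rm sur}_\varepsilon$ when only the encoder uses it, labels name fixed surrogates $w_1,\dots,w_K$, and $\mathbb E\,\ell(v,w_{E(v,\omega)};M)\le\varepsilon$ for all $v$ and $M$.

Theorem 5.1 of Anonymous (2026) states that $K^{\rm det}_\varepsilon$ is the least number of translates of $\varepsilon B$ that cover $B$. This gives the following baseline, which averaging the distance to the surrogate does not materially improve.

**Proposition 2.2 (Baseline).** *We have $\varepsilon^{-d}\le K^{\rm det}_\varepsilon\le m\lceil1/\varepsilon\rceil^d$. Any randomized code whose decoded surrogate $w$ satisfies $\mathbb E\operatorname{osc}(v-w)\le\varepsilon$ for every $v$ has $\ln K\ge d\ln(1/\varepsilon)-O(\ln m)$.*

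For a nonnegative random variable $D$, let

$$\mathrm{Rev}(D)=\sup_{t>0}\,t\Pr(D\ge t)$$

be the best posted-price revenue from a buyer with value $D$. This functional is monotone in $D$ and convex under mixtures of laws. It satisfies $\mathrm{Rev}(D+\eta)\le\mathrm{Rev}(D)+\eta$ for $\eta\ge0$.

**Lemma 2.3 (Shading certificate).** *Let $(D_x)_{x\in\mathcal X}$ be independent and nonnegative, with $\mathrm{Rev}(D_x)\le\varepsilon$ for all $x$. Then $\mathbb E\,\ell(v,v-D;M)\le\varepsilon$ for every $v\in\mathbb R^m$ and every menu $M$.*

In effect, the competing outcomes post a price to the best outcome, and that price is lost only if the best outcome is shaded by at least as much. The bound does not depend on $m$, although $\operatorname{osc}(D)$ may grow with $m$. Proofs are in Appendix A.1.

## 3 THE OPTIMAL RATE IS A CHANNEL CAPACITY

We now show that no protocol has a better rate than independent shading. Let $\mathcal P_\varepsilon(u)$ be the set of laws of random variables $W\in[0,u]$ with $\mathrm{Rev}(u-W)\le\varepsilon$. Define

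$$\mathrm{Cap}(\varepsilon)=\inf_Q\ \sup_{u\in[0,1]}\ \inf_{P\in\mathcal P_\varepsilon(u)}\mathrm{KL}(P\,\|\,Q),$$

where $Q$ ranges over laws on $[0,1]$. This is the least capacity of a shading channel, written as an information radius.

**Theorem 3.1 (Exact rate).** *For every $\varepsilon>0$,*

$$\lim_{m\to\infty}\frac{\ln K^{\rm sur}_\varepsilon}{m}=\lim_{m\to\infty}\frac{\ln K^{\rm all}_\varepsilon}{m}=\mathrm{Cap}(\varepsilon).$$

*The lower bound holds even if regret is required to be small only on menus with zero prices.*

Thus a fixed surrogate codebook remains optimal among all randomized decoders. The difficulty in the converse is that an arbitrary response rule need not estimate any value, and its choices need not be consistent across menus. The next lemma extracts an estimate from those choices.

**Lemma 3.2 (Extraction).** *Let $A\subset\mathbb R$ be finite, let $V\in A^m$ and $Y$ be jointly distributed, and let $a(Y,S)\in S$ satisfy*

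$$\mathbb E\big[\max_{x\in S}V_x-V_{a(Y,S)}\,\big|\,V\big]\le\varepsilon\quad\text{for every nonempty }S\subseteq\mathcal X.\tag{1}$$

*Draw a uniform ordering $\sigma$ of $\mathcal X$ and a uniform outcome $X$, independently of each other and of $(V,Y)$. Let $J$ be the set of predecessors of $X$ in $\sigma$. Then some function $W\in A$ of $(Y,\sigma,X,V_J)$ satisfies:*

1. *conditionally on each value of $V_X$, $\mathrm{Rev}\big((V_X-W)_+\big)\le\varepsilon$;*
2. *$\Pr(W>V_X)\le\tau_m:=|A|(1+\ln m)/m$.*

At high resolution, computing the capacity amounts to maximizing entropy under a revenue constraint.

**Proposition 3.3 (Optimal noise).** *Among nonnegative $D$ with $\mathrm{Rev}(D)\le\varepsilon$, differential entropy is maximized by the density*

$$f_\varepsilon(t)=\frac{\varepsilon}{\max(2\varepsilon,t)^2},\qquad t\ge0,$$

*whose entropy is $\ln(4e\varepsilon)$. Moreover, $\mathrm{Cap}(\varepsilon)\ge\ln\frac1{4e\varepsilon}$ for every $\varepsilon>0$, and the difference tends to zero as $\varepsilon\downarrow0$.*

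Half of this distribution is uniform on $[0,2\varepsilon]$, and the other half is an equal-revenue tail. The optimal noise is therefore one-sided and has infinite mean.

Theorem 3.1 takes $m\to\infty$ first. The opposite regime needs a further argument involving prices, since a ranking answers every zero-price menu using only $\ln m!$ nats. The constant is nevertheless the same.

**Theorem 3.4 (High-resolution constant).** *As $m\to\infty$ and $\varepsilon\to0$, at any relative speed, both $\ln K^{\rm sur}_\varepsilon$ and $\ln K^{\rm all}_\varepsilon$ equal*

$$(m-1)\ln\frac1{4e\varepsilon}+o(m).$$

Equivalently, at a given high rate, the coin divides the optimal regret by $4e\approx10.87$. Proofs are in Appendix A.2.

## 4 WHAT A LOTTERY AT THE DECODER IS WORTH

A randomized encoder requires the menu to be independent of its coin. A lottery drawn after the menu is revealed keeps its guarantee even when the menu's designer has seen the label. We now determine how much can be saved in this way.

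**Theorem 4.1 (Lottery decoding).** *For $m\ge4$ and every $\varepsilon>0$,*

$$\ln K^{\rm lot}_\varepsilon\ge d\ln(1/\varepsilon)-\sqrt{\pi d}-\ln d-5.$$

*Uniformly over $0<\varepsilon\le1/m$,*

$$\ln K^{\rm det}_\varepsilon-\ln K^{\rm lot}_\varepsilon=\sqrt{\pi m}+O(\ln m).$$

The proof finds, up to a polynomial factor, the largest volume of a cell on which some lottery rule has regret one. A near-extremal cell is the Minkowski sum of a cube and the negative orthant of a Euclidean ball of radius $\Theta(m^{-1/4})$. Its response rule is sparsemax (Martins & Astudillo, 2016), applied to scaled surrogate utilities. The proof is in Appendix A.3.

## 5 WHAT SHADING IMPLIES FOR MECHANISMS

Consider $n$ agents with valuations $v^1,\dots,v^n\in[0,1]^m$. Deterministic certificates of size $\varepsilon$ give deviation gains at most $\varepsilon$ and welfare loss at most $n\varepsilon$ (Anonymous, 2026, Theorem 4.1). The incentive guarantee carries over to our shorter codes.

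**Proposition 5.1 (Incentive transfer).** *Suppose an agent uses a private-coin surrogate code of regret $\varepsilon$, and a deterministic mechanism on labels is dominant-strategy truthful for the surrogates. If the other reports are independent of her coin, no deviation increases her expected utility by more than $\varepsilon$.*

Welfare behaves differently, because the revenue of a sum can exceed the sum of the revenues (Hart & Nisan, 2017). In a *simultaneous protocol*, each agent sends one of $K$ labels, computed from her valuation and a shared seed. A referee then chooses an outcome using the labels, the seed, and the menu. Let $K^{(n)}_\varepsilon$ be the least $K$ for which the expected regret with respect to $\sum_iv^i$ is at most $n\varepsilon$, for every profile and menu.

**Theorem 5.2 (Welfare with many agents).** *Let $\kappa_n=e\,[(n+1)^{n+1}/n!]^{1/n}$. For every $n\ge1$ and $0<\varepsilon<1$,*

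$$\ln\frac1{\kappa_n\varepsilon}\le\liminf_{m\to\infty}\frac{\ln K^{(n)}_\varepsilon}m\le\limsup_{m\to\infty}\frac{\ln K^{(n)}_\varepsilon}m\le\ln\frac1{e^2\varepsilon}+\xi(\varepsilon),$$

*where $\xi$ does not depend on $n$ and $\xi(\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

Here $\kappa_1=4e$ and $\kappa_n\to e^2$, so the bounds meet for many agents at high resolution. In the matching protocol, agents shade each outcome by independent exponentials, multiplied by an equal-revenue scale that they share. This theorem concerns communication only, and we make no incentive claim for that protocol. Proofs are in Appendix A.4.

## 6 LIMITATIONS AND CONCLUSION

Our results concern the full family of bounded valuations, and structured families may have other constants. The codebooks are exponentially large. We have no closed form for $\mathrm{Cap}(\varepsilon)$ at fixed $\varepsilon$, and for fixed $n\ge2$ we locate the welfare constant only within $[e^2,\kappa_n]$.

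Within this scope, the value of randomization depends on when the coin is flipped. At high resolution, a coin flipped after the label is sent saves about $\sqrt{\pi m}$ nats. A coin flipped before it saves about $m\ln(4e)$ nats, and monopoly revenue replaces distance as the measure of compression error.

## A PROOFS

We repeatedly use Gibbs' inequality: $H(Z)\le\mathbb E[-\ln\phi(Z)]+\ln\sum_z\phi(z)$ for any positive weight $\phi$. The same bound holds for differential entropy $h$, with an integral in place of the sum.

Volume on $\mathcal Q$ is Lebesgue measure in the coordinates $(v_y-v_x)_{x\ne y}$. It does not depend on $y$, since changing $y$ is a unimodular map. Splitting $B$ according to the largest coordinate gives $\operatorname{vol}(B)=m$.

### A.1 Proofs for Section 2

#### A.1.1 Proof of Proposition 2.2

Comparing volumes in a covering gives $K^{\rm det}_\varepsilon\ge\varepsilon^{-d}$. For the upper bound, name a least-valued outcome and subtract its value from $v$. Then name, for each other coordinate, one of $\lceil1/\varepsilon\rceil$ intervals of length $\varepsilon$ containing it. The left endpoints give a surrogate $w$ with $v-w\in[0,\varepsilon]^m$ modulo constants.

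For the last claim, let $V$ be uniform on $B$. Then $\ln K\ge h(V)-h(V-w)$ and $h(V)=\ln m$. Since $\int_{\mathcal Q}e^{-\beta\operatorname{osc}}=m\,d!\,\beta^{-d}$, Gibbs' inequality with $\beta=d/\varepsilon$ gives $h(V-w)\le d+\ln\big(m\,d!\,(\varepsilon/d)^d\big)$. Stirling's formula finishes the proof. □

#### A.1.2 Proof of Lemma 2.3

Assume $|S|\ge2$, fix $y\in\mathrm{BR}_v(M)$, and put $g_x=\mathrm{Reg}_v(x;M)$. The best responses to $v-D$ are the minimizers of $g_x+D_x$ over $S$. Let

$$T=\min_{x\in S\setminus\{y\}}(g_x+D_x).$$

If $x\ne y$ is such a minimizer, then $g_x\le T\le D_y$. Hence $\ell(v,v-D;M)\le T\,\mathbf 1\{D_y\ge T\}$. Since $T$ is independent of $D_y$, the expectation is at most $\mathrm{Rev}(D_y)$. □

### A.2 Proofs for Section 3

#### A.2.1 Proof of Lemma 3.2

For $u\in A\setminus\{\max A\}$, let

$$S_u=\{X\}\cup\{x\in J:V_x\le u\},$$

and say that $u$ is *passed* if $a(Y,S_u)=X$. Let $W$ be the least element of $A$ that exceeds every passed $u$. It is a function of $(Y,\sigma,X,V_J)$.

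Suppose $u\in A$ and $W\le u<V_X$. Then $u$ is not passed, so the choice from $S_u$ has regret at least $V_X-u$. Conditionally on $(V,\sigma,X)$, the set $S_u$ is fixed and (1) applies. Thus

$$(V_X-u)\Pr(W\le u\mid V,\sigma,X)\le\varepsilon.$$

Since $W$ takes values in $A$, this proves the first claim.

If $W>V_X$, then some $u\ge V_X$ is passed. Fix $u$, and condition on $(V,Y)$ and on the unordered set $I=J\cup\{X\}$. The outcome $X$ is then uniform in $I$. On the event $V_X\le u$, the set $S_u$ equals $\{x\in I:V_x\le u\}$. This set is fixed by the conditioning, and the rule selects just one of its elements. Therefore

$$\Pr(V_X\le u,\ u\text{ is passed})\le\mathbb E\frac1{|I|}\le\frac{1+\ln m}m,$$

because $|I|$ is uniform on $\{1,\dots,m\}$. Summing over $u$ proves the second claim. □

#### A.2.2 Proof of Theorem 3.1

Rounding down to multiples of $\varepsilon$ shows that $\mathrm{Cap}(\varepsilon)$ is finite. Convexity of Rev and joint convexity of KL show that Cap is convex. It is therefore continuous on $(0,\infty)$. Let $1/\eta$ be an integer and put $A=\{0,\eta,\dots,1\}$.

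*Converse.* Consider the compact convex set of channels $P$ from $A$ to $A$ with $P_u\in\mathcal P_\varepsilon(u)$ for all $u$. Every finite channel satisfies

$$\max_\pi I(\pi,P)=\min_Q\max_u\mathrm{KL}(P_u\|Q)$$

(Cover & Thomas, 2006, Section 13.1). Rounding inputs down extends any of our channels to $[0,1]$ with revenue at most $\varepsilon+\eta$. Each therefore has capacity at least $\mathrm{Cap}(\varepsilon+\eta)$. Mutual information is continuous, concave in $\pi$, and convex in $P$. By the minimax theorem, a single input law $\pi$ satisfies $I(\pi,P)\ge\mathrm{Cap}(\varepsilon+\eta)$ for all these channels.

Let $V\sim\pi^m$, let $(Y,a)$ satisfy (1), and take $W$ from Lemma 3.2. The coordinates of $V$ are i.i.d., so the chain rule along $\sigma$ gives

$$I(V;Y)=m\,I(V_X;Y,\sigma,X,V_J)\ge m\,I(V_X;W).$$

Put $W'=\min(W,V_X)$. By the first claim of the lemma, the channel from $V_X$ to $W'$ lies in our set, where inputs of probability zero are mapped to themselves. By the second claim and Fano's inequality, $H(W'\mid W)=o(1)$. Since $I(V_X;W')\le I(V_X;W)+H(W'\mid W)$,

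$$I(V;Y)\ge m\big(\mathrm{Cap}(\varepsilon+\eta)-o(1)\big),\tag{2}$$

with an error depending only on $m$ and $|A|$.

For a representation with $K$ labels, take $Y=(\omega,E(V,\omega))$ with $\omega$ independent of $V$. Zero-price menus give (1), and $I(V;Y)\le\ln K$. Let $m\to\infty$ and then $\eta\to0$.

*Achievability.* Assume $4\eta<\varepsilon$ and put $R=\mathrm{Cap}(\varepsilon-4\eta)+\eta$. Choose $Q$ and laws $P_u\in\mathcal P_{\varepsilon-4\eta}(u)$, $u\in A$, with $\mathrm{KL}(P_u\|Q)\le R$. Round all outputs down to $A$. The divergences do not increase, and the revenues are now at most $\varepsilon-3\eta$.

For $v\in A^m$, let $r_v$ be the density of $P_v=\bigotimes_xP_{v_x}$ with respect to $Q^m$, and put

$$\tilde r_v=r_v\,\mathbf 1\{r_v\le e^{m(R+\eta)}\}.$$

Under $P_v$, $\ln r_v$ is a sum of independent terms with means at most $R$ and bounded variances. Chebyshev's inequality gives $\mathbb E_{Q^m}\tilde r_v=1-o(1)$, uniformly in $v$.

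Draw $K=\lceil e^{m(R+2\eta)}\rceil$ independent codewords $w_z$ from $Q^m$. Suppose $f$ takes values in $[0,1]$ on the support of $P_v$. Then $\tilde r_v(w_z)f(w_z)$ has range and variance at most $e^{m(R+\eta)}$. By Bernstein's inequality, its average over $z$ is within $1/m$ of its mean, except with probability at most $2\exp(-e^{m\eta}/(3m^2))$.

Apply this to $f=1$ and to $f=\ell(v,\cdot\,;M)$, for every $v\in A^m$ and every menu with prices in $A$. There are $e^{O(m)}$ such conditions, so for large $m$ some codebook satisfies them all. Fix it, and let the encoder send $z$ with probability proportional to $\tilde r_v(w_z)$. By Lemma 2.3, the expected loss on these valuations and menus is at most

$$\frac{\varepsilon-3\eta+1/m}{1-o(1)}\le\varepsilon-2\eta.$$

Now take arbitrary $v$ and $(S,p)$. Shift the prices so that the least is zero. Delete outcomes priced above one, since they are not best responses for any vector in $[0,1]^m$. Round $v$ and $p$ down to $v'$ and $p'$, and encode $v'$.

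For $w\in A^m$, the number $w_x-p'_x$ is $w_x-p_x$ rounded up to a multiple of $\eta$. Hence $\mathrm{BR}_w(S,p)\subseteq\mathrm{BR}_w(S,p')$, and

$$\ell(v,w;(S,p))\le\ell(v',w;(S,p'))+2\eta.$$

The code thus has regret at most $\varepsilon$. Let $m\to\infty$ and then $\eta\to0$. □

#### A.2.3 Proof of Proposition 3.3

The tail of $f_\varepsilon$ is $1-t/(4\varepsilon)$ for $t\le2\varepsilon$ and $\varepsilon/t$ afterwards, so its revenue is $\varepsilon$. Whenever $\mathrm{Rev}(D)\le\varepsilon$,

$$\mathbb E[-\ln f_\varepsilon(D)]=\ln(4\varepsilon)+2\int_{2\varepsilon}^\infty\frac{\Pr(D>t)}t\,\mathrm dt\le\ln(4e\varepsilon),\tag{3}$$

with equality for $D\sim f_\varepsilon$. Gibbs' inequality proves the entropy claim.

Extend $f_\varepsilon$ by zero to negative arguments, and fix $Q$. By Fubini's theorem, some $u\in[0,1]$ has $\mathbb E_Qf_\varepsilon(u-W)\le1$. For $P\in\mathcal P_\varepsilon(u)$, the variational inequality for KL and (3) give

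$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\ln f_\varepsilon(u-W)-\ln\mathbb E_Qf_\varepsilon(u-W)\ge-\ln(4e\varepsilon).$$

For the upper bound, let $D\sim f_\varepsilon$ be conditioned on $D\le\sqrt\varepsilon$. Its revenue is at most $\varepsilon$. The variable $D/\varepsilon$ has the fixed density $f_1$ conditioned on a growing interval, so $h(D)=\ln(4e\varepsilon)+o(1)$. For each $u\in[0,1]$, the divergence of $u-D$ from the uniform law on $[-\sqrt\varepsilon,1]$ is $\ln(1+\sqrt\varepsilon)-h(D)$. Replacing negative outputs by zero increases neither divergence nor revenue. □

#### A.2.4 Proof of Theorem 3.4

Fix a large integer $L$. Error terms below refer to $m\to\infty$ and $\varepsilon\to0$ with $L$ fixed.

*Upper bound.* Apply the code of Appendix A.1.1 at resolution $L\varepsilon$, obtaining $w$. Modulo constants, $(v-w)/(L\varepsilon)$ lies in $[0,1]^m$. Encode this residual with regret $1/L$, obtaining $w'$, and use the surrogate $w+L\varepsilon w'$. The change of prices $p\mapsto(p-w)/(L\varepsilon)$ shows that the regret is at most $\varepsilon$. By Theorem 3.1,

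$$\ln K^{\rm sur}_\varepsilon\le\ln\big(m\lceil1/(L\varepsilon)\rceil^dK^{\rm sur}_{1/L}\big)=d\ln(1/\varepsilon)+m\big(\mathrm{Cap}(1/L)-\ln L\big)+o(m).$$

By Proposition 3.3, the bracket tends to $-\ln(4e)$ as $L\to\infty$.

*Lower bound.* Put $s=(L+2\sqrt L)\varepsilon$ and $b=\lfloor1/s\rfloor$. Set $V_0=0$ and

$$V_x=sN_x+L\varepsilon U_x,\qquad x=1,\dots,d.$$

Here $N_x$ is uniform on $\{0,\dots,b-1\}$, and $U_x$ has the law $\pi$ from (2) for regret $1/L$ and mesh $1/L^2$. All these variables are independent. Let $Y$ consist of the seed and the label.

Conditionally on $N$, the menus with $S\subseteq\{1,\dots,d\}$ and prices $sN$ give (1) for $U$ with regret $1/L$. By (2) and Proposition 3.3,

$$I(U;Y\mid N)\ge d\Big(\ln\frac{L^2}{4e(L+1)}-o(1)\Big).$$

We next show that $Y$ nearly determines each $N_x$. For $j=0,\dots,b-2$, test whether $N_x>j$ by offering $\{0,x\}$ at prices $0$ and $sj+(L+\sqrt L)\varepsilon$. On the $k$th nearest test on either side of $N_x$, a wrong answer costs at least $k\sqrt L\,\varepsilon$. Its probability is therefore at most $1/(k\sqrt L)$.

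Let $\hat N_x$ be a value that disagrees with the fewest answers. If $|\hat N_x-N_x|=t$, at least half of the $t$ tests separating the two values were answered wrongly. Give an error on the $k$th nearest test weight $k^{-1/2}$. The total weight of errors is then at least $\sqrt t/2$, so

$$\mathbb E\sqrt{|\hat N_x-N_x|}\le\frac4{\sqrt L}\sum_{k\ge1}k^{-3/2}\le\frac{11}{\sqrt L}.$$

Gibbs' inequality applied to $\hat N_x-N_x$ gives

$$H(N_x\mid Y)\le\gamma_L:=11L^{-1/4}+\ln\sum_{j\in\mathbb Z}e^{-L^{1/4}\sqrt{|j|}},$$

and $\gamma_L\to0$ as $L\to\infty$. Consequently,

$$\ln K\ge I(N;Y)+I(U;Y\mid N)\ge d\Big(\ln\frac1{4e\varepsilon}+\ln\frac{L^2}{(L+1)(L+2\sqrt L)}-\gamma_L-o(1)\Big).$$

Let $L\to\infty$ and use $K^{\rm all}_\varepsilon\le K^{\rm sur}_\varepsilon$. □

### A.3 Proof of Theorem 4.1

*Every cell has small volume.* Rescale so that the permitted regret is one. Expected regret under a fixed lottery is convex and continuous in $v$. We may therefore replace an encoder cell by its closed convex hull $C\subset\mathcal Q$. Write $h_C$ for its support function on zero-sum vectors, and $e_y$ for the standard basis vectors. We claim that

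$$\sum_yq_y\,h_C(e_y-q)\le1\quad\text{for every probability vector }q.\tag{4}$$

Choose $v^y\in C$ attaining the $y$th support value, and offer all outcomes at prices $p=\sum_yq_yv^y$. For each outcome $x$,

$$\sum_yq_y\mathrm{Reg}_{v^y}(x;M)\ge\sum_yq_y\big[(v^y_y-p_y)-(v^y_x-p_x)\big]=\sum_yq_y\,(e_y-q)\cdot v^y.$$

Averaging over the decoder's lottery proves (4).

Let $\bar C$ be the Minkowski average of the $m!$ coordinate permutations of $C$. It satisfies (4), because support functions add. By the Brunn–Minkowski inequality, $\operatorname{vol}\bar C\ge\operatorname{vol}C$. By symmetry, $\operatorname{vol}\bar C=m\operatorname{vol}Z$, where

$$Z=\{z\in(0,\infty)^d:(0,-z)\in\bar C\}.$$

Fix $z\in Z$ and a probability vector $q$ on $\{1,\dots,d\}$. Swapping coordinates $0$ and $y$ of $(0,-z)$ shows that $h_{\bar C}(e_y-q)\ge q\cdot z-q_yz_y$. Thus (4) gives $\sum_yq_y(1-q_y)z_y\le1$.

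Since $d\ge3$, continuity gives a $\lambda>0$ for which the numbers $q_y=(z_y-\lambda)_+/(2z_y)$ sum to one. Substituting them yields

$$\lambda+\sum_y\frac{(z_y-\lambda)_+^2}{4z_y}\le1.$$

Round $\lambda$ up to $\mu\in\{1/d,2/d,\dots,1\}$. Then $\sum_y(z_y-\mu)_+^2/(4z_y)\le1-\mu+1/d$. By the exponential Markov inequality with parameter $d$, the set of such $z$ has volume at most

$$e^{d(1-\mu)+1}(\mu+I)^d\le e^{1+dI},\qquad I:=\int_0^\infty\exp\Big(-\frac{d\,s^2}{4(1+s)}\Big)\,\mathrm ds.$$

The increasing map $s\mapsto u=s/\sqrt{1+s}$ has inverse $s(u)\le u+u^2$. If $\Pr(T>u)=e^{-du^2/4}$ for $u\ge0$, then

$$I=\mathbb E\,s(T)\le\mathbb ET+\mathbb ET^2=\sqrt{\pi/d}+4/d.$$

Summing over $\mu$ gives $\operatorname{vol}C\le m\,d\,e^{\sqrt{\pi d}+5}$. The rescaled cells cover $B/\varepsilon$, whose volume is $m\varepsilon^{-d}$. This proves the lower bound.

*A large cell exists.* Put $l=\lfloor\sqrt{\pi d}/2\rfloor$, $\alpha=1-l/d$, and $\beta=2\sqrt{\alpha(1-\alpha)}$. Let $C$ be the image in $\mathcal Q$ of

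$$\{u-r:\ u\in[0,\alpha]^m,\ r\ge0,\ \|r\|_2\le\beta\}.$$

On the menu $(S,p)$, use the lottery $q$ on $S$ that minimizes $q\cdot p+\frac\alpha2\|q\|_2^2$. For every $y\in S$, first-order optimality gives

$$q\cdot p-p_y\le\alpha q_y-\alpha\|q\|_2^2.$$

For $v\in C$, we also have $v_y-q\cdot v\le\alpha(1-q_y)+\beta\|q\|_2$. Adding the two inequalities bounds the expected regret by

$$\alpha+\beta\|q\|_2-\alpha\|q\|_2^2\le\alpha+\frac{\beta^2}{4\alpha}=1.$$

The cell contains $(0,-z)$ whenever $z\ge0$ and $\sum_y(z_y-\alpha)_+^2\le\beta^2$. Counting only those $z$ with exactly $2l$ coordinates above $\alpha$ gives

$$\frac{\operatorname{vol}C}m\ge\binom d{2l}\alpha^{d-2l}\Big(\frac\beta2\Big)^{2l}\frac{\pi^l}{l!}=\binom d{2l}\alpha^{d-l}\Big(\frac ld\Big)^l\frac{\pi^l}{l!}.$$

Since $l^2=O(d)$, we have $\binom d{2l}=\Theta(d^{2l}/(2l)!)$ and $\alpha^{d-l}=\Theta(e^{-l})$. By Stirling's formula, the right side is

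$$\Theta\Big(\frac{(\pi d)^l}{(2l)!\sqrt l}\Big)=\Theta\big(e^{\sqrt{\pi d}}/\sqrt d\big).$$

We now use the following covering theorem (Rogers, 1957; Rogers & Zong, 1997). For convex bodies $F,G\subset\mathbb R^d$ with $d\ge3$, the body $F$ can be covered by at most

$$(d\ln d+d\ln\ln d+5d)\,\frac{\operatorname{vol}(F-G)}{\operatorname{vol}G}$$

translates of $G$. Take $F=B$ and $G=\varepsilon C$. Each translate has a lottery rule of regret $\varepsilon$, obtained by shifting and scaling prices. Since $C\subseteq2B$ and $\varepsilon\le1/m$, we have $\operatorname{vol}(B-\varepsilon C)\le m(1+2\varepsilon)^d\le e^2m$. Hence

$$\ln K^{\rm lot}_\varepsilon\le d\ln(1/\varepsilon)-\sqrt{\pi d}+O(\ln m).$$

In the same range, Proposition 2.2 gives $\ln K^{\rm det}_\varepsilon=d\ln(1/\varepsilon)+O(\ln m)$. □

### A.4 Proofs for Section 5

#### A.4.1 Proof of Proposition 5.1

Condition on the other reports. Let $S$ be the set of outcomes that the agent can induce, and let $p_x$ be the least payment with which she can induce $x$. Truthfulness for $w_z$ means that report $z$ induces some $x\in\mathrm{BR}_{w_z}(S,p)$ at payment $p_x$. No report gives her more than $\max_{y\in S}(v_y-p_y)$. Her expected gain is therefore at most $\mathbb E\,\ell(v,w_{E(v,\omega)};(S,p))\le\varepsilon$. □

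#### A.4.2 Proof of Theorem 5.2

*Upper bound.* Put $T=\varepsilon^{-1/4}$. Let the seed contain i.i.d. variables $\Lambda_x\in[1,T]$ with $\Pr(\Lambda_x\ge t)=1/t$ on that interval. Let $G^i_x$ be independent standard exponentials conditioned to be at most $T$, and set

$$D^i_x=\varepsilon\Lambda_xG^i_x\le\sqrt\varepsilon.$$

Conditioning on the exponentials gives $\mathrm{Rev}(\sum_iD^i_x)\le n\varepsilon\,\mathbb EG<n\varepsilon$. These sums are independent across $x$. By Lemma 2.3, best responding to $\sum_i(v^i-D^i)$ has expected regret at most $n\varepsilon\,\mathbb EG$.

It remains to transmit $v^i-D^i$. Given $\Lambda$, let $r$ be its density with respect to the uniform law on $[-\sqrt\varepsilon,1]^m$. The law of $\frac1m\ln r(v^i-D^i)$ does not depend on $v^i$, and this quantity converges in probability to

$$R=\ln(1+\sqrt\varepsilon)-\ln\varepsilon-\mathbb E\ln\Lambda_x-h(G).$$

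Fix $\eta>0$. Let the seed also contain, for each agent, $K=\lceil e^{m(R+2\eta)}\rceil$ independent uniform points of this cube. The agent accepts a point $w$ with probability $r(w)e^{-m(R+\eta)}$ if that number is at most one, and rejects it otherwise. She sends the first accepted index, or the first index if none is accepted.

Let $\theta(\Lambda)$ be the target probability of $\{r\le e^{m(R+\eta)}\}$. An accepted point has the target law conditioned on this set. The probability of no acceptance is at most $\exp(-\theta(\Lambda)e^{m\eta})$. Since $\theta(\Lambda)\to1$ in probability, the joint law of the decoded surrogates is within total variation $o(1)$ of the target, uniformly over profiles.

The realized regret is always at most $3n$, so its expectation is at most $n\varepsilon$ for large $m$. Let $\eta\to0$. Both $\mathbb E\ln\Lambda_x$ and $h(G)$ tend to one as $\varepsilon\downarrow0$, which proves the upper bound.

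*Lower bound.* Let all $V^i_x$ be independent and uniform on $A=\{0,\eta,\dots,1\}$. Let $Y$ consist of the seed and all labels. Apply Lemma 3.2 to $V=\sum_iV^i$, with alphabet $\{0,\eta,\dots,n\}$ and regret $n\varepsilon$, obtaining $W$. Write

$$U_i=V^i_X,\qquad \mathcal G=\big(Y,\sigma,X,(V^i_J)_{i\le n}\big).$$

The chain rule gives

$$H(U\mid\mathcal G)\ge n\ln(1/\eta)-\frac nm\ln K.\tag{5}$$

The variables $U_1,\dots,U_n$ are independent given $\mathcal G$. Indeed, once $(\omega,\sigma,X)$ is fixed, the remaining conditioning restricts each agent's valuation separately.

Put $\delta=\tau_m^{1/(n+1)}$, and let $W_i$ be the least $u\in A$ with $\Pr(U_i\le u\mid\mathcal G)\ge\delta$. Then $\Pr(U_i<W_i)\le\delta$. On the $\mathcal G$-measurable event $W>\sum_iW_i$, independence gives $\Pr(W>V_X\mid\mathcal G)\ge\delta^n$. That event therefore has probability at most $\tau_m\delta^{-n}=\delta$.

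Let $\mathcal E$ be the event that $W\le\sum_iW_i$ and $U_i\ge W_i$ for all $i$. It has probability $1-o(1)$. Put $D_i=(U_i-W_i)\mathbf 1_{\mathcal E}\ge0$. Fano's inequality gives $H(U\mid\mathcal G)\le H(D)+o(1)$. Moreover, $\sum_iD_i\le(V_X-W)_+$, so $\mathrm{Rev}(\sum_iD_i)\le n\varepsilon$.

Apply Gibbs' inequality with $\phi(t)=\max(s,\sum_it_i)^{-(n+1)}$, where $s=(n+1)\varepsilon$. As in (3),

$$\mathbb E[-\ln\phi(D)]\le(n+1)\ln s+(n+1)\int_s^\infty\frac{n\varepsilon}{t^2}\,\mathrm dt=(n+1)\ln s+n.$$

Together with (5), this gives

$$n\liminf_{m\to\infty}\frac{\ln K}m\ge-(n+1)\ln s-n-\ln\Big(\eta^n\sum_{t\in(\eta\mathbb Z_{\ge0})^n}\phi(t)\Big).$$

As $\eta\to0$, dominated convergence shows that the Riemann sum tends to

$$\int_{\mathbb R_+^n}\phi=\frac1{n!\,s}+\frac1{(n-1)!\,s}=\frac1{n!\,\varepsilon}.$$

The right side of the preceding inequality therefore tends to $-n\ln(\kappa_n\varepsilon)$. □
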